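# Constrained Monte Carlo and Control Variates Without Second Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glynn and Szechtman proved that nonparametric maximum likelihood under equality constraints is asymptotically equivalent to the optimal control variates estimator when the controls have four moments. Two moments are known to suffice. For a fixed number of mean-zero controls, this paper replaces the moment hypothesis by a condition that is necessary and sufficient for the equivalence to hold for every square-integrable output. The condition admits many controls of infinite variance. When it fails, no non-negative weights that are computed from the controls and reproduce their means are root-$n$ consistent for all such outputs. We also find the corresponding condition for least squares, and show that it is strictly weaker.

## 1 Introduction

Consider the problem of computing $\alpha=EX$ by simulation, where $EX^2<\infty$. Suppose that each run also produces a vector $C\in\mathbb R^d$ of control variates, known to have mean zero. Given independent and identically distributed (iid) copies $(X_1,C_1),\dots,(X_n,C_n)$, each of the estimators $\bar X_n(\lambda)=\bar X_n-\lambda^T\bar C_n$ is unbiased. The best of them uses the coefficient $\lambda^*$ that minimizes $\operatorname{var}(X-\lambda^TC)$.

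There are two standard ways to proceed when $\lambda^*$ is unknown. One is to regress $X_i$ on $C_i$ by least squares and report the intercept $\alpha_1(n)$. The other, called constrained Monte Carlo or empirical likelihood, is to maximize $\prod_i p_i$ subject to

$$p_i\ge0,\qquad \sum_{i=1}^np_i=1,\qquad \sum_{i=1}^np_iC_i=0. \tag{1}$$

The maximizer $p^*$ gives the nonparametric maximum likelihood estimator $\hat\alpha(n)=\sum_ip_i^*X_i$. Theorem 7 of Glynn and Szechtman [5] states that

$$\hat\alpha(n)=\bar X_n(\lambda^*)+o_p(n^{-1/2}) \tag{2}$$

if $ECC^T$ is non-singular and $E|C|^4<\infty$. The method of Owen [10] lowers the moment requirement to $E|C|^2<\infty$. See Theorem 2.1 of [15] for this statement, and [7] and [13] for earlier results of the same type. To our knowledge, this is the weakest hypothesis under which (2) has been proved. Other work, such as [12] and [16], lets $d$ grow with $n$ but keeps the covariances finite. Empirical likelihood is applied to heavy tails in [11], but there the heavy-tailed mean is the unknown.

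However, neither side of (2) needs $C$ to have a variance. Heavy-tailed inputs, their powers, and likelihood ratios often have known means and infinite variances, and the analyst may not know which combinations of them are square-integrable. It is therefore natural to ask exactly which controls can safely be used in (1). The answer is the following condition:

$$\text{for some }\delta\in(0,1),\qquad E\,\frac1{\max(\delta,\,1+t^TC)}\ge1\quad\text{for all }t\in\mathbb R^d. \tag{P}$$

With $\delta=0$ this is Jensen's inequality, so (P) asks that Jensen's inequality survive a fixed truncation.

Throughout, $d$ is fixed and we assume that

$$E|C|<\infty,\qquad EC=0,\qquad P(t^TC=0)<1\ \text{ for }t\ne0. \tag{3}$$

The last requirement merely excludes redundant controls. Our contributions are:

1. a proof (Theorem 1, our main result) that (2) holds for every square-integrable $X$ if and only if (P) holds;
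2. a proof, in the same theorem, that if (P) fails, then no weights that are computed from the $C_i$'s and satisfy (1) attain the rate $n^{-1/2}$ for every square-integrable $X$;
3. a verification of (P), in Section 5, for all symmetric controls, for scalar controls with regularly varying tails of index greater than one, and for several kinds of heavy-tailed vectors;
4. a necessary and sufficient condition, in Section 6, for the analog of (2) for least squares, with an example in which least squares is optimal and maximum likelihood is not;
5. a proof, in Section 7, that no estimator of any kind achieves (2) for all laws satisfying a moment condition of order $o(|C|^2)$, even when $d=1$ and $X$ is bounded.

## 2 Control Variates with Infinite Variance

Let $V=\{v\in\mathbb R^d:E(v^TC)^2<\infty\}$. This is a linear subspace, and $X-\lambda^TC$ has finite variance exactly when $\lambda\in V$. By the projection theorem and (3), the variance has a unique minimizer $\lambda^*\in V$. The residual $\varepsilon=X-\alpha-\lambda^{*T}C$ satisfies

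$$E\varepsilon=0,\qquad \sigma^2:=E\varepsilon^2<\infty,\qquad E\varepsilon\,v^TC=0\ \text{ for }v\in V, \tag{4}$$

and $\bar X_n(\lambda^*)=\alpha+\bar\varepsilon_n$. Because $\sigma^2<\infty$, we have $\max_{i\le n}|\varepsilon_i|=o_p(n^{1/2})$.

In place of the quadratic form $E(t^TC)^2$, we work with

$$H(t)=E\tau(t^TC)^2,\qquad\text{where }\tau(s)=\max(-1,\min(s,1)).$$

The function $H$ is continuous, and $H(0)=0$. Let $\Omega_n$ be the event that $0$ is interior to the convex hull of $C_1,\dots,C_n$. The four lemmas of this section need no assumption on $C$ beyond (3).

**Lemma 1.** *We have $P(\Omega_n)\to1$. Also, there is $\kappa\in(0,1)$ such that $P(u^TC<-\kappa)\ge\kappa$ for all unit vectors $u$. In particular,*

$$H(t)\ge\kappa\min(\kappa^2|t|^2,1). \tag{5}$$

*Proof.* By (3), for each unit vector $u$ the support of $C$ contains a point $x$ with $u^Tx<0$. There are then a neighborhood $N_u$ of $u$, a ball $B_u$ around $x$, and $\kappa_u>0$ such that $v^Ty<-\kappa_u$ on $N_u\times B_u$. Finitely many $N_u$ cover the unit sphere, and the corresponding balls have positive probability. This gives $\kappa$. Once the sample has visited all of these balls, it lies in no half-space $\{x:v^Tx\ge0\}$, and so $\Omega_n$ occurs. ∎

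The sublevel sets of $H$ need not be convex, and they may shrink at very different rates in different directions. We handle this with the maximal determinant construction from Auerbach's lemma.

**Lemma 2.** *Let $r,R>0$ and $S=\{t:H(t)\le r,\ |t|\le R\}$. There are $b_1,\dots,b_d\in S$ such that every $t\in S$ equals $\sum_ja_jb_j$ with $|a_j|\le1$. The function $F(x)=\min(1,\sum_j|b_j^Tx|)$ satisfies $EF(C)^2\le d^2r$, and for $t\in S$,*

$$|\tau(t^Tx)|\le F(x),\qquad \Big|\tau(t^Tx)-\sum_ja_j\tau(b_j^Tx)\Big|\le(d+1)\,I(F(x)=1). \tag{6}$$

*Proof.* The set $S$ is compact and contains a neighborhood of $0$. Choose the $b_j\in S$ to maximize $|\det(b_1,\dots,b_d)|$. Cramer's rule gives $|a_j|\le1$, and hence the first inequality in (6). If $F(x)<1$, none of the arguments of $\tau$ in (6) is truncated, which gives the second. Finally, $F(x)\le\sum_j|\tau(b_j^Tx)|$, so $EF(C)^2\le d^2r$ by Minkowski's inequality. ∎

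We shall use the following maximal inequality ([14], Theorems 2.6.7 and 2.14.1). If $\mathcal F$ is a pointwise measurable VC-subgraph class with measurable envelope $F$, then

$$E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n(f(C_i)-Ef(C))\Big|\le A\,(nEF(C)^2)^{1/2}, \tag{7}$$

where $A$ depends only on the VC index. For continuous monotone $\phi$, the functions $x\mapsto\phi(t^Tx)$ form such a class ([14], Lemmas 2.6.15 and 2.6.18). The next lemma follows by a peeling argument, as in Lemma 4.1 of Kim and Pollard [9].

**Lemma 3.** *Let $\phi$ be a continuous non-decreasing function with $|\phi|\le L|\tau|$ for some $L$, or a difference of two such functions (for example, $\phi=\tau^2$). For $\eta>0$, put*

$$\Delta_n(\phi,\eta)=\sup_{t\in\mathbb R^d}\Big\{\Big|\sum_{i=1}^n\big(\phi(t^TC_i)-E\phi(t^TC)\big)\Big|-\eta nH(t)\Big\}.$$

*Then $\Delta_n(\phi,\eta)=O_p(1)$.*

*Proof.* Let $Z_n(t)$ be the centered sum. Taking $t=0$ shows that $\Delta_n\ge0$. Apply (7) to each monotone part of $\phi$, with $t\in S$ and envelope $LF$ from Lemma 2. Letting $R\to\infty$, we obtain

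$$E\sup_{nH(t)\le y}|Z_n(t)|\le A'y^{1/2}$$

for all $y>0$, with $A'$ depending only on $d$ and $\phi$. If $\Delta_n>x>0$, then either $|Z_n(t)|>x$ for some $t$ with $nH(t)\le x$, or $|Z_n(t)|>\eta2^{k-1}x$ for some $k\ge1$ and some $t$ with $nH(t)\le2^kx$. By Markov's inequality,

$$P(\Delta_n>x)\le A'x^{-1/2}\Big(1+\frac2\eta\sum_{k\ge1}2^{-k/2}\Big).\qquad∎$$

The residual is only known to be orthogonal to the square-integrable combinations of the controls. The next lemma shows that this is enough in every direction.

**Lemma 4.** *If $u_n$ are random vectors with $nH(u_n)=O_p(1)$, then $\sum_{i=1}^n\varepsilon_i\tau(u_n^TC_i)=o_p(n^{1/2})$.*

*Proof.* Fix $M>0$. It suffices to prove the bound uniformly over $S_n=\{t:H(t)\le M/n\}$. For $n>M/\kappa$, (5) gives $|t|^2\le M/(\kappa^3n)$ on $S_n$. Lemma 2 therefore applies to $S_n$, and yields deterministic $b_{1n},\dots,b_{dn}$ and $F_n$. By (6),

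$$\sup_{t\in S_n}\Big|\sum_i\varepsilon_i\tau(t^TC_i)\Big|\le\sum_{j=1}^d\Big|\sum_i\varepsilon_i\tau(b_{jn}^TC_i)\Big|+(d+1)\max_i|\varepsilon_i|\sum_iI(F_n(C_i)=1).$$

The last sum has mean at most $d^2M$, so the last term is $o_p(n^{1/2})$.

Now fix $j$, and consider $n^{-1/2}\sum_i\varepsilon_i\tau(b_{jn}^TC_i)$. Its variance is at most $E\varepsilon^2\tau(b_{jn}^TC)^2$, which tends to zero by dominated convergence. Its mean is $E\varepsilon g_n$, where $g_n=n^{1/2}\tau(b_{jn}^TC)$ satisfies $Eg_n^2\le M$.

Every subsequence has a further subsequence along which $n^{1/2}b_{jn}$ converges, say to $v$. Along it, $g_n\to v^TC$ pointwise, and Fatou's lemma shows that $v\in V$. The variables $\varepsilon g_n$ are uniformly integrable, because $E|\varepsilon g_n|I_D\le(ME\varepsilon^2I_D)^{1/2}$ for every event $D$. Hence $E\varepsilon g_n\to E\varepsilon\,v^TC=0$ along this subsequence, by (4). It follows that the mean tends to zero along the full sequence. ∎

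## 3 Connections to Weighted Monte Carlo

Both $\hat\alpha(n)$ and $\alpha_1(n)$ are weighted averages of the $X_i$'s; see [8] and [4] for this point of view. By a *weighting rule* we mean a sequence of vectors $(p_{1n},\dots,p_{nn})$, each a measurable function of $C_1,\dots,C_n$. We call a rule

- *exact* if $\sum_ip_{in}=1$ and $\sum_ip_{in}C_i=0$ with probability tending to one;
- *non-negative* if $\min_ip_{in}\ge0$ with probability tending to one;
- *root-$n$ consistent* if $\sum_ip_{in}f(C_i)=Ef(C)+O_p(n^{-1/2})$ for every $f$ with $\|f\|^2:=Ef(C)^2<\infty$.

A sample of size $n$ is likely to miss a set whose probability is much smaller than $1/n$. An exact rule must satisfy its constraints all the same. This leads to the inequality behind both of our necessary conditions.

**Lemma 5.** *Suppose that some exact rule is root-$n$ consistent. Then there is $B<\infty$ such that*

$$Ef(C)\le B\,\|f\|\,P(C\notin G)^{1/2} \tag{8}$$

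*whenever $t\in\mathbb R^d$, $G$ is a Borel set, $\|f\|<\infty$, and $f(x)=t^Tx$ on $G$. If the rule is also non-negative, it suffices that $f(x)\le t^Tx$ on $G$.*

*Proof.* We begin with the usual Baire category proof of the uniform boundedness principle. Put $T_nf=n^{1/2}(\sum_ip_{in}f(C_i)-Ef(C))$. Each $T_n$ is linear, and $\|f_k-f\|\to0$ implies $T_nf_k\to T_nf$ in probability. So the sets

$$D_j=\{f:P(|T_nf|>j)\le1/8\text{ for all }n\},\qquad j\ge1,$$

are closed in the $L^2$ space of the law of $C$. By hypothesis they cover that space, so one of them contains a ball. Subtracting the center of the ball and rescaling, we obtain $A<\infty$ such that $P(|T_nf|>A\|f\|)\le1/4$ for all $n$ and $f$.

Choose $n_0$ so that, for $n\ge n_0$, the equality constraints (together with non-negativity, in the second case) hold with probability at least $3/4$. Put $q=P(C\notin G)$, and suppose that $n\ge n_0$ and $nq\le1/4$. With probability at least $1/4$, the constraints hold, every $C_i$ lies in $G$, and $|T_nf|\le A\|f\|$. On this event,

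$$\sum_ip_{in}f(C_i)\le t^T\sum_ip_{in}C_i=0.$$

Therefore $Ef(C)\le A\|f\|n^{-1/2}$.

If $q=0$, let $n\to\infty$. If $0<q\le1/(4n_0)$, take $n=\lfloor1/(4q)\rfloor\ge1/(8q)$. If $q>1/(4n_0)$, simply use $Ef(C)\le\|f\|$. In each case (8) holds with $B=\max(3A,2n_0^{1/2})$. ∎

## 4 Optimality of Nonparametric Maximum Likelihood

On $\Omega_n$, the constraints (1) have a strictly positive solution. The maximizer is then unique and strictly positive, and Lagrange multipliers give (as in [10] and [5])

$$p_i^*=\frac1{n(1+t_n^TC_i)}$$

for a unique $t_n\in\mathbb R^d$. Off $\Omega_n$, we put $t_n=0$ and $p_i^*=1/n$. By Lemma 1, this convention has no asymptotic effect, and $p^*$ is a non-negative exact rule.

Let $\psi(s)=s/(1+s)$ for $s>-1$, and $\psi(s)=-\infty$ for $s\le-1$. For $K\ge1$, put

$$\psi_K(s)=\max(\psi(s),-K)=1-\frac1{\max((K+1)^{-1},\,1+s)}.$$

Since $\psi_K$ is non-increasing in $K$, condition (P) says that for some $K\ge1$,

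$$E\psi_K(t^TC)\le0\quad\text{for all }t. \tag{9}$$

The function $\psi_K$ is bounded, Lipschitz and non-decreasing, and it equals $\psi$ on $[-1/2,\infty)$. Treating $|s|\le1/2$ and $|s|>1/2$ separately, we find that

$$|\psi_K|\le2K|\tau|,\qquad|\psi_K-\tau|\le4K\tau^2. \tag{10}$$

We also need a scaling inequality. If $0<r\le1/2$ and $K'\ge K/r+1$, then

$$\psi_{K'}(s)\le r^{-1}\psi_K(rs)-\tau(s)^2/6\quad\text{for all }s. \tag{11}$$

Indeed, the right-hand side is at least $-K/r-1\ge-K'$. It is also at least $\psi(s)$, because for $s>-1$,

$$r^{-1}\psi(rs)-\psi(s)=\frac{(1-r)s^2}{(1+rs)(1+s)}.$$

This is at least $s^2/2$ when $s\le0$, and at least $s^2/((2+s)(1+s))\ge\tau(s)^2/6$ when $s\ge0$.

**Theorem 1.** *Under (3), the following are equivalent.*

(a) *Condition (P) holds.*

(b) *For every $X$ jointly distributed with $C$ and satisfying $EX^2<\infty$,*
$$\hat\alpha(n)=\bar X_n(\lambda^*)+o_p(n^{-1/2}).$$

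(c) $\sum_{i=1}^n(np_i^*-1)^2=O_p(1)$.

(d) *Some non-negative exact weighting rule is root-$n$ consistent.*

*Proof.* We first show that (a) implies (c) and (b). By (9) and (11) with $r=1/2$, we may enlarge $K$ so that

$$E\psi_K(t^TC)\le-H(t)/6\quad\text{for all }t. \tag{12}$$

Put $s_i=t_n^TC_i>-1$ and $e_i=\psi_K(s_i)-\psi(s_i)\ge0$. Since $np_i^*=1-\psi(s_i)$ and the weights sum to one, we have $\sum_i\psi(s_i)=0$. So (12) gives

$$0\le\sum_ie_i=\sum_i\psi_K(s_i)\le-\frac{nH(t_n)}{12}+\Delta_n(\psi_K,1/12).$$

In addition, $\sum_i\tau(s_i)^2\le2nH(t_n)+\Delta_n(\tau^2,1)$. By Lemma 3,

$$nH(t_n)=O_p(1),\qquad\sum_ie_i=O_p(1),\qquad\sum_i\tau(s_i)^2=O_p(1). \tag{13}$$

Assertion (c) follows, because (10) gives

$$\sum_i(np_i^*-1)^2=\sum_i(\psi_K(s_i)-e_i)^2\le8K^2\sum_i\tau(s_i)^2+2\Big(\sum_ie_i\Big)^2.$$

For (b), substitute $X_i=\alpha+\lambda^{*T}C_i+\varepsilon_i$ and use (1). On $\Omega_n$,

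$$n\big(\bar X_n(\lambda^*)-\hat\alpha(n)\big)=\sum_i\varepsilon_i\psi(s_i)=\sum_i\varepsilon_i\tau(s_i)+\sum_i\varepsilon_i\big(\psi(s_i)-\tau(s_i)\big).$$

The first sum on the right is $o_p(n^{1/2})$, by (13) and Lemma 4. By (10) and (13), the second is bounded in absolute value by

$$\max_i|\varepsilon_i|\Big(4K\sum_i\tau(s_i)^2+\sum_ie_i\Big)=o_p(n^{1/2}).$$

This proves (b).

Next, each of (b) and (c) implies that $p^*$ is root-$n$ consistent, and hence implies (d). For (b), this is the central limit theorem for $\bar\varepsilon_n$. For (c), the Cauchy–Schwarz inequality gives

$$n^{1/2}\Big|\sum_i(p_i^*-1/n)f(C_i)\Big|\le\Big(\sum_i(np_i^*-1)^2\Big)^{1/2}\Big(\frac1n\sum_if(C_i)^2\Big)^{1/2}=O_p(1).$$

Finally, assume (d), and let $B$ be the constant of Lemma 5. Put

$$g(s)=2\psi(s/2)=\frac{2s}{2+s}\ \text{ for }s>-1,\qquad g(s)=0\ \text{ for }s\le-1.$$

Then $|g|\le2|\tau|$, and $g(s)\le s$ for $s>-1$. Fix $t$, and put $q=P(t^TC\le-1)$. Lemma 5, with $f(x)=g(t^Tx)$ and $G=\{x:t^Tx>-1\}$, yields

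$$Eg(t^TC)\le2B(qH(t))^{1/2}\le H(t)/6+6B^2q.$$

For $K\ge3$, we have

$$\psi_K(s)\le g(s)-\tau(s)^2/6-(K-1)I(s\le-1).$$

This is immediate for $s\le-1$. For $s>-1$ it follows from (11) with $r=1/2$, because then $g(s)=2\psi_1(s/2)$. Taking expectations,

$$E\psi_K(t^TC)\le(6B^2+1-K)\,q.$$

So (9) holds with $K=\max(3,6B^2+1)$, which does not depend on $t$. This proves (a). ∎

Theorem 1 leaves only two possibilities. If (P) holds, then $n^{1/2}(\hat\alpha(n)-\alpha)$ is asymptotically $N(0,\sigma^2)$ for every square-integrable $X$, although the estimator makes no use of $V$. If (P) fails, there is a square-integrable $X=f(C)$ for which $n^{1/2}(\hat\alpha(n)-\alpha)$ is not even tight. Replacing the likelihood by entropy, or by any other criterion depending on the weights and the controls, cannot help as long as (1) is retained. Note that the theorem concerns all outputs together: a particular $X$ may satisfy (2) when (P) fails.

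## 5 Verification for Heavy-Tailed Controls

We now give some convenient sufficient conditions for (P). Write $C^{(1)},\dots,C^{(d)}$ for the components of $C$. If $P(|C^{(j)}|>x)$ is regularly varying with index $-\beta_j<0$, there is a positive continuous function $\ell_j$ on $[1,\infty)$ with $\ell_j(y)\to\infty$ and $yP(|C^{(j)}|>\ell_j(y))\to1$; see [2]. The condition

$$\liminf_{y\to\infty}\ \inf_{|u|=1}\ y\,H\big(u_1/\ell_1(y),\dots,u_d/\ell_d(y)\big)>0 \tag{14}$$

is a non-degeneracy requirement at the scale of the extreme values. It is automatic when $d=1$, since $H(\pm1/x)\ge P(|C|>x)$.

**Theorem 2.** *Under (3), condition (P) holds in each of the following cases.*

(i) $E|C|^2<\infty$.

(ii) *$C$ and $-C$ have the same distribution.*

(iii) *Each $P(|C^{(j)}|>x)$ is regularly varying with index $-\beta_j<-1$, and (14) holds.*

(iv) *$C=(C',C'')$, both blocks satisfy (P), and either the blocks are independent or $E|C'|^2<\infty$.*

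*Proof.* It is enough to establish (9) for $t$ near $0$. To see this, suppose that it holds for $|t|\le\rho$, where $\rho\le1/2$. Put $r=\rho\kappa$ and $K'=K/r+1$. For $|t|\le1/\kappa$, (11) gives $E\psi_{K'}(t^TC)\le0$. For $|t|>1/\kappa$, Lemma 1 gives $E\psi_{K'}(t^TC)\le1-K'\kappa\le0$.

Observe next that $\psi(s)\le s-\tau(s)^2/2$ and $s+(|s|-K)_+\ge-K$. Hence $\psi_{K+1}(s)\le s-\tau(s)^2/2+(|s|-K)_+$, and

$$E\psi_{K+1}(t^TC)\le-H(t)/2+E(|t^TC|-K)_+. \tag{15}$$

In case (i), the last term is at most $|t|^2E|C|^2/(4K)$. By (5), the right-hand side is non-positive for $|t|\le1$ when $K$ is large.

In case (ii), $\psi_1(s)+\psi_1(-s)$ equals $-2s^2/(1-s^2)$ for $|s|\le1/2$, and equals $\psi(|s|)-1<0$ otherwise. So (9) holds with $K=1$.

In case (iii), for small $t\ne0$ choose $y=y(t)$ so that $(t_j\ell_j(y))_{j\le d}$ is a unit vector. Then $y\to\infty$ as $t\to0$. By (14), there is $c>0$ with $yH(t)\ge c$ for all small $t\neq0$. Karamata's theorem [2] states that $\int_x^\infty U(z)\,dz\sim xU(x)/(\beta-1)$ if $U$ is regularly varying with index $-\beta<-1$. Therefore

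$$yE(|t^TC|-K)_+\le\sum_jyE\Big(\frac{|C^{(j)}|}{\ell_j(y)}-\frac Kd\Big)_+\longrightarrow\sum_j\frac{(K/d)^{1-\beta_j}}{\beta_j-1}.$$

Choose $K$ so that the limit is less than $c/2$, and apply (15).

In case (iv), choose $K$ so that (12) holds for each block. There is a constant $A$ such that

$$|\psi_K(a+b)-\psi_K(a)-\psi_K(b)|\le A|\tau(a)\tau(b)|.$$

For $|a|,|b|\le1/4$, this holds because $\psi''$ is bounded on $[-1/2,1/2]$. If $|a|>1/4$, the left-hand side is at most a constant times $|\tau(b)|$, because $\psi_K$ is bounded and Lipschitz. The case $|b|>1/4$ is symmetric.

Write $t=(t',t'')$, $a=t'^TC'$ and $b=t''^TC''$. For independent blocks, $E|\tau(a)\tau(b)|\le|t|^2E|C'|\,E|C''|$. If $E|C'|^2<\infty$, use instead $A|\tau(a)\tau(b)|\le\tau(b)^2/6+3A^2a^2/2$. In either case, (12) for the blocks gives $E\psi_K(t^TC)\le A'|t|^2$ for all $t$ and some constant $A'$. By (11) and (5),

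$$E\psi_{K/r+1}(t^TC)\le(A'r-\kappa^3/6)|t|^2\quad\text{for }|t|\le1.$$

This is non-positive when $r$ is small. ∎

Case (i) recovers the known result. By (iv), square-integrable controls may be added to any collection that satisfies (P), whatever the dependence between them. Independent inputs with different tail indices $\beta_j>1$ may also be combined.

For an example with dependent heavy tails, consider the power controls $C^{(j)}=\Gamma^j-E\Gamma^j$, $1\le j\le d$, of Section 5 of [5]. Let $\Gamma$ be Pareto, with $P(\Gamma>x)=x^{-\beta}$ for $x\ge1$, and take $\ell_j(y)=y^{j/\beta}$. The event $\Gamma>y^{1/\beta}$ has probability $1/y$, and given this event, $\Gamma/y^{1/\beta}$ has the law of $\Gamma$. So the quantity in (14) is at least

$$E\,\tau\Big(\sum_ju_j(\Gamma^j-y^{-j/\beta}E\Gamma^j)\Big)^2.$$

This converges uniformly on the unit sphere to the positive continuous function $E\tau(\sum_ju_j\Gamma^j)^2$. Hence (2) holds for all $\beta>d$, that is, whenever the controls have means. The theorem in [5] requires $\beta>4d$, and its second-moment version requires $\beta>2d$.

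## 6 Connections to Least Squares and Self-Normalized Sums

Least squares permits negative weights, and this changes the criterion. It becomes

$$\text{for some }B<\infty,\qquad|E\tau(t^TC)|\le B\,H(t)\quad\text{for all }t\in\mathbb R^d. \tag{S}$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{(t^TC_i)_{i\le n}:t\in\mathbb R^d\}$. Let $\mathbf1$ be the vector of ones, and put $R_n=|\Pi\mathbf1|$. On $\Omega_n$, the vector $\mathbf 1$ is not in the range of $\Pi$, so

$$R_n^2=\Big(\sum_iC_i\Big)^T\Big(\sum_iC_iC_i^T\Big)^{-1}\Big(\sum_iC_i\Big)<n.$$

On that event, $\alpha_1(n)$ is the weighted average with weights $(I-\Pi)\mathbf1/(n-R_n^2)$; see equation (9) of [12]. Taking equal weights off $\Omega_n$, we obtain an exact rule. Let $v(n)$ be the residual sum of squares of the regression, divided by $n$.

For $d=1$, the tightness of the self-normalized sum $R_n$ was characterized by Griffin [6], who answered a question raised in [3]. The scalar case of the equivalence of (a) and (b) below should be credited to him.

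**Theorem 3.** *Under (3), the following are equivalent.*

(a) *Condition (S) holds.*

(b) $R_n=O_p(1)$.

(c) *For every $X$ with $EX^2<\infty$, $\ \alpha_1(n)=\bar X_n(\lambda^*)+o_p(n^{-1/2})$.*

(d) *Some exact weighting rule is root-$n$ consistent.*

*When they hold, $v(n)\to\sigma^2$ in probability for every such $X$.*

*Proof.* If $(u^TC_i)_{i\le n}$ is a unit vector, then $u^TC_i=\tau(u^TC_i)$ for each $i$. The definition of $\Delta_n$ then gives

$$nH(u)\le2+2\Delta_n(\tau^2,1/2)=O_p(1). \tag{16}$$

Write $\boldsymbol\varepsilon=(\varepsilon_i)_{i\le n}$. On $\Omega_n$, we have $|\Pi\boldsymbol\varepsilon|=\sum_i\varepsilon_i\tau(u^TC_i)$ for one such $u$. By Lemma 4, $|\Pi\boldsymbol\varepsilon|=o_p(n^{1/2})$.

For another such $u$, we have $R_n=\sum_i\tau(u^TC_i)$. Under (S), this is at most $(B+1)nH(u)+\Delta_n(\tau,1)$. So (a) implies (b), by (16). Under (b), we have on $\Omega_n$

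$$\alpha_1(n)-\alpha=\frac{\sum_i\varepsilon_i-(\Pi\mathbf1)^T\Pi\boldsymbol\varepsilon}{n-R_n^2}=\bar\varepsilon_n+o_p(n^{-1/2}),$$

which is (c). The central limit theorem shows that (c) implies (d).

Under (d), apply Lemma 5 with $f(x)=\tau(t^Tx)$ and $G=\{x:|t^Tx|\le1\}$. Here $\|f\|^2=H(t)$ and $P(C\notin G)\le H(t)$, so $E\tau(t^TC)\le BH(t)$. Replacing $t$ by $-t$ gives (a).

The last assertion follows from the law of large numbers and the orthogonal decomposition

$$nv(n)=|\boldsymbol\varepsilon|^2-|\Pi\boldsymbol\varepsilon|^2-(\alpha_1(n)-\alpha)^2(n-R_n^2).\qquad∎$$

Comparing part (d) of Theorems 1 and 3, we see that (P) implies (S). So under (P), the two estimators differ by $o_p(n^{-1/2})$. If also $\sigma>0$, the usual interval $\hat\alpha(n)\pm z\sqrt{v(n)/n}$ has limiting coverage $P(|N(0,1)|\le z)$.

Both conditions can fail at tail index one. Suppose that $C$ is scalar and bounded below, with $P(C>x)\sim1/(x\log^2x)$. Integrating the tail gives $E\tau(C/x)\sim-1/(x\log x)$ and $H(1/x)\sim2/(x\log^2x)$, which violates (S). Thus Theorem 2(iii) does not extend to $\beta_j=1$.

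We next show that the two conditions are different.

**Theorem 4.** *There is a scalar control satisfying (3), with $E|C|^p<\infty$ for all $0<p<2$, for which (S) holds and (P) fails.*

*Proof.* For $k\ge1$, let $\nu_k$ be the measure with mass $2^{-j}$ at $4^j$ for $0\le j\le k$, and mass $c_k=(2^{k+1}-1)4^{-k}\le2^{1-k}$ at $-4^k$. Its total mass is at most $3$, and

$$\int y\,d\nu_k=0,\qquad\int y^2\,d\nu_k\le4\cdot8^k.$$

Put $a_k=2^{2k^3}$ and $\pi_k=2^{2k^2}a_k^{-2}$, so that $3\sum_k\pi_k<1$. Call the image of $\pi_k\nu_k$ under $y\mapsto a_ky$ the $k$th block. Let the law of $C$ be the sum of the blocks, with the remaining mass placed at $0$. For $0<p<2$,

$$E|C|^p\le\sum_k4\cdot8^k\,2^{2k^2-2(2-p)k^3}<\infty,$$

and so (3) holds.

For (S), it is enough to show that $|\int\tau(ty)\,d\nu_k|\le6\int\tau(ty)^2\,d\nu_k$ for all $k$ and $t>0$, since this can be summed over the blocks. If $t4^k\le1$, the left-hand side vanishes. Otherwise, let $J$ be the least $j\ge0$ with $t4^j>1$. Then $\int\tau(ty)^2d\nu_k\ge2^{-J}$, and

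$$\int\tau(ty)\,d\nu_k=\sum_{j<J}t2^j+\sum_{j=J}^k2^{-j}-c_k.$$

The three terms have absolute values at most $4\cdot2^{-J}$, $2\cdot2^{-J}$ and $2\cdot2^{-J}$. The last has the opposite sign to the first two, so the bound follows.

Now fix $K\ge1$, and consider $E\psi_K(C/a_k)$ as $k\to\infty$. Since $\psi_K(1)=1/2$, block $k$ contributes at least $\pi_k(1/2-Kc_k)$. The later blocks contribute at least $-K\sum_{l>k}\pi_l=o(\pi_k)$. On the earlier blocks, $s=C/a_k$ satisfies $|s|\le1/2$, so $\psi_K(s)\ge s-2s^2$. These blocks have mean zero, and therefore contribute at least

$$-8a_k^{-2}\sum_{l<k}2^{2l^2+3l}\ge-8\cdot2^{-k}\pi_k.$$

Hence $E\psi_K(C/a_k)\ge\pi_k(1/2-o(1))>0$ for large $k$. So (9) fails for every $K$. ∎

For this control, least squares is first-order optimal for every square-integrable output, whereas each non-negative exact rule misses the rate $n^{-1/2}$ for some such output. Thus the equivalence between constrained Monte Carlo and control variates can break down when the variance is infinite.

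## 7 Limitations of Moment Conditions

The necessity proofs above concern weighting rules, and the outputs that they produce may be unbounded. One might hope that a different estimator, or a bounded output, would permit a moment condition weaker than $EC^2<\infty$. Our last result excludes this. Its proof combines Le Cam's contiguity argument with the remote atom used by Bahadur and Savage [1].

**Theorem 5.** *Let $d=1$, and let $\Phi:[0,\infty)\to[0,\infty)$ be measurable, with $\Phi(x)=o(x^2)$ as $x\to\infty$. Let $a(n)$ be measurable functions of $(X_i,C_i)_{i\le n}$ such that $a(n)=\bar X_n(\lambda^*)+o_p(n^{-1/2})$ under every finitely supported law satisfying (3). Then there is a law satisfying (3), with $|X|=1$ and $E\Phi(|C|)<\infty$, under which $n^{1/2}(a(n)-\alpha)$ is not tight.*

*Proof.* Consider the Banach space of signed measures $\mu$ on $\{-1,1\}\times\mathbb R$ with finite norm

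$$\|\mu\|_\Phi=\int(1+|c|+\Phi(|c|))\,|\mu|(dx,dc).$$

Let $\mathcal P$ be the set of finitely supported laws with $EC=0$ and $EXC>1/2$. It is non-empty, since we may take $C=X$ symmetric. Every element of its closure $\bar{\mathcal P}$ is a law satisfying (3) and $E\Phi(|C|)<\infty$.

For an integer $M\ge1$, let $U_M$ be the set of $P\in\bar{\mathcal P}$ such that

$$P^n\big(n^{1/2}|a(n)-E_PX|>M\big)>1/2\quad\text{for some }n.$$

Convergence in norm implies convergence of $E_PX$, and of $P^n$ in total variation. So $U_M$ is open in $\bar{\mathcal P}$. We will show that it is dense. By Baire's theorem, some law then lies in every $U_M$, and this law has the required property.

Fix $P\in\mathcal P$, and define $\alpha$ and $\varepsilon$ under $P$. Put $v=E_PC^2$, $\gamma=E_PXC$ and $h=2M+10$. For large $n$, the formula $dQ_n=(1+hcn^{-1/2})\,dP$ defines a law. By (4) and $\sigma^2\le1$, for large $n$ it satisfies

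$$E_{Q_n}\varepsilon=0,\quad E_{Q_n}\varepsilon^2\le2,\quad E_{Q_n}X=\alpha+h\gamma n^{-1/2},\quad E_{Q_n}C=hvn^{-1/2}.$$

The likelihood ratio $dQ_n^n/dP^n$ has second moment $(1+h^2v/n)^n\le e^{h^2v}$. By the Cauchy–Schwarz inequality, the expansion $a(n)=\alpha+\bar\varepsilon_n+o_p(n^{-1/2})$ therefore remains valid under $Q_n^n$. Chebyshev's inequality gives $Q_n^n(n^{1/2}|\bar\varepsilon_n|>4)\le1/8$. So for large $n$,

$$Q_n^n\big(n^{1/2}|a(n)-\alpha|\le5\big)\ge3/4. \tag{17}$$

We now restore the mean of the control. Put $\pi=1/(8n)$ and $b=(1-\pi)hv/(\pi n^{1/2})$. Let $P_n$ be $(1-\pi)Q_n$ plus mass $\pi/2$ at each of $(1,-b)$ and $(-1,-b)$. Then $E_{P_n}C=0$. Since $b\sim8hvn^{1/2}$ and $\Phi(b)=o(n)$, we have $\|P_n-P\|_\Phi\to0$. In particular, $P_n\in\mathcal P$ for large $n$. Also,

$$n^{1/2}(E_{P_n}X-\alpha)\to h\gamma>M+5.$$

Finally, $P_n^n\ge(1-\pi)^nQ_n^n\ge\frac78Q_n^n$, so the event in (17) has $P_n^n$-probability at least $21/32$. Hence $P_n\in U_M$ for large $n$, and $U_M$ is dense. ∎

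For instance, the condition $E[C^2/\log(e+|C|)]<\infty$ does not guarantee the expansion (2) for any estimator. The second-moment hypothesis therefore cannot be improved by lowering the order of the moment. Going beyond it requires a condition on the shape of the distribution, and for nonparametric maximum likelihood that condition is (P).
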